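\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{On the Exact Discriminant Dimension of\\ Orthogonal Multilabel Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
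\maketitle

\begin{abstract}
We determine how many orthogonal discriminant directions are needed for
multilabel classification in the Gaussian linear label-effect model with $L$
rare labels, optimizing over all projections and all classifiers. The rank of
the between-class scatter suggests $L$ directions. Once the signal is well
above the detection level the true number is $o(L)$, and we find its leading
constant. For correlated label effects, and labels that co-occur in small
blocks, it is given by an inequality that compares label entropy with the
leading Fisher eigenvalues of reweighted between-class scatter matrices. Our
upper and lower bounds agree unless these matrices have outlying eigenvalues,
and they always agree in the limit of first many and then rare labels. For
stationary or random effects the answer is $2H/\log(1+\Lambda)$, where $H$ is
the label entropy and $\Lambda$ is the top Fisher eigenvalue. For independent
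labels with orthogonal effects and widely varying frequencies and strengths, we
obtain the whole optimal trade-off between dimension and every weighted Hamming
loss, and attain it in polynomial time with a classifier chain. Under Zipf
frequencies the optimal curve is a circular arc. At signal-to-noise ratio $L$ it
reaches zero at two dimensions per active label, where the maximizers of all
four Fisher objectives can be asymptotically no better than predicting no label.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear Discriminant Analysis (LDA) \citep{fisher1936,rao1948} replaces a feature
vector by a few linear scores. For $C$ Gaussian classes with a common
covariance, $C-1$ scores lose nothing. In a multilabel problem a sample carries
a subset of $L$ labels, and the mean size $k$ of that subset is usually far
below $L$. We ask how many scores such a problem needs, and which ones.

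Two lines of work suggest different answers.

\paragraph{Orthogonal multilabel discriminants.}
Multilabel scatter matrices were introduced by \citet{wang2010}, and
\citet{xu2018} collected several ways of weighting them. \citet{keith2026}
analyzed them under the Stiefel constraint $W^\top W=I_r$, using the linear
label-effect model $x=\mu+Ay+\text{noise}$. They showed that the between-class
scatter can have rank $L$, and that the four usual Fisher objectives agree under
a total-scatter constraint. They also bounded projected distances from below by
Hamming distances between label vectors. The constant in that bound is
$\min_{\|u\|=1}\|W^\top Au\|^2$, which is zero whenever $r<L$.

\paragraph{Low-dimensional label embeddings.}
\citet{hsu2009} compress sparse label vectors to $O(k\log L)$ coordinates.
Whether such small embeddings can represent a long tail of rare labels has been
debated on empirical grounds \citep{bhatia2015,guo2019}. Packing many rare
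features into few dimensions is also studied under the name of superposition
\citep{elhage2022}.

\paragraph{Why noise matters.}
Without noise, one generic direction separates all $2^L$ label vectors. With
white noise, an orthonormal $W$ leaves the noise variance unchanged while its
$r$ directions are shared among $L$ labels. The signal cannot be amplified, and
whatever is given to one label interferes with the others. The quantity to be
understood is
\begin{equation}\label{eq:central}
\Risk(r)=\inf_{W\in\St(d,r)}\ \inf_{\hat y}\
\frac1k\,\E\,d_H\bigl(\hat y(W^\top x),y\bigr),
\end{equation}
where $\St(d,r)$ is the Stiefel manifold and $d_H$ is the Hamming distance.
Predicting no label has loss $1$.

\paragraph{The gap.}
The closest results known to us do not solve~\eqref{eq:central}.
\begin{itemize}
\item In \textbf{sparse regression}, \citet{reeves2019} prove the sharp threshold
  $2k\log(L/k)/\log(1+\mathrm{snr})$ for equal coefficients. \citet{jin2011} and
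  \citet{scarlett2017} treat unequal coefficients by channel-coding arguments.
  The design is i.i.d.\ and the noise is added after it. For independent,
  equally frequent labels with orthogonal effects of equal strength, our
  threshold reduces to this known one.
\item \textbf{Noise before the projection} is studied by \citet{aeron2010} and
  \citet{arias2011}, who quantify its cost but do not find an optimal
  projection. \citet{wu2012} locate the phase transition of optimal encoders for
  i.i.d.\ sources.
\item \textbf{Designed projections} have been found by gradient ascent on mutual
  information \citep{chen2012}, by low-noise analysis \citep{reboredo2014}, and
  by semidefinite relaxation \citep{mcwhirter2018,tantipongpipat2019}. These
  works do not determine the optimal classification loss at a given noise level.
\item \textbf{Multiuser coding} supplies tools that we use: the polymatroid of
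  feasible powers \citep{tse1998}, and the least-squares and successive decoders
  of sparse superposition codes \citep{joseph2012,joseph2014}. There the
  codewords are chosen freely. Here they are the columns of $W^\top A$, and the
  best $W$ may make some of them nearly identical.
\end{itemize}

\paragraph{Contributions.}
We prove three groups of results.
\begin{enumerate}
\item \textbf{The discriminant dimension} (Section~\ref{sec:dimension}). The
  dimension at which~\eqref{eq:central} vanishes is characterized by the optimal
  values of reweighted Fisher criteria (Theorem~\ref{thm:dimension}). The effects
  may be correlated and the labels may co-occur.
\item \textbf{The optimal loss at every dimension} (Section~\ref{sec:curve}). For
  independent labels with orthogonal effects, every weighted Hamming loss is the
  value of an explicit convex program, and a classifier chain attains it
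  (Theorem~\ref{thm:curve}).
\item \textbf{Long tails and the Fisher objectives} (Sections~\ref{sec:zipf}
  and~\ref{sec:fisher}). For Zipf frequencies we solve~\eqref{eq:central} in
  closed form, and we show that Fisher's projection can fail completely at a
  dimension where the optimal loss tends to zero.
\end{enumerate}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation and Model}

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. For a
vector $f$ and a set $T$ of indices, $f(T)=\sum_{i\in T}f_i$, and $\one_T$ is the
indicator vector of $T$. The constants $c,C>0$ may change from line to line.

\begin{definition}[Linear label-effect model]\label{def:model}
Let $y\in\{0,1\}^L$ be random, with $\pi_\ell=\E y_\ell\in(0,1)$ and
$k=\sum_\ell\pi_\ell$. The feature vector is $x=\mu+Ay+\zeta\in\R^d$, where
$A=[\alpha_1,\dots,\alpha_L]$ has rank $L$ and $\zeta\sim\N(0,\Sigma_w)$, with
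$\Sigma_w\succ0$, is independent of $y$. All parameters are known. Put
\[
\err_\ell(W)=\frac1{\pi_\ell}\,\min_{\hat y_\ell}
P\bigl(\hat y_\ell(W^\top x)\ne y_\ell\bigr)\in[0,1].
\]
The \emph{discriminant dimension} $r_\eps$ is the least $r$ for which some
$W\in\St(d,r)$ has $\sum_\ell\pi_\ell\,\err_\ell(W)\le\eps k$.
\end{definition}

Randomized classifiers do not lower $\err_\ell$, and $\err_\ell(W)$ depends only
on the column space of $W$. Optimizing over $\St(d,r)$ is therefore the same as
optimizing over all $d\times r$ matrices, and we may center and whiten $x$.
After whitening, the component of $x$ orthogonal to the columns of $A$ is
independent noise and can be discarded. \emph{In all proofs we take $\mu=0$,
$\Sigma_w=I$ and $d=L$, so that $A$ is invertible.}

\subsection{Label Patterns and Weighted Scatter Matrices}

Suppose that the labels are partitioned into independent blocks, with any
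dependence inside a block. A \emph{pattern} $\omega$ is a nonempty subset of a
block that has positive probability $p_\omega$ of being the set of active labels
of that block. Let $\Omega$ be the set of patterns, $S\subseteq\Omega$ the random
set of those that occur, and $z=\one_S$. Define
\[
a_\omega=\sum_{\ell\in\omega}\alpha_\ell,\qquad
h_\omega=p_\omega\log\frac1{p_\omega},\qquad H=h(\Omega).
\]
Thus $Ay=\sum_{\omega\in S}a_\omega$, and for rare labels $H$ is the leading term
of the entropy of $y$. For independent labels, patterns are just labels.

For weights $\mathbf c\in[0,\infty)^\Omega$ and $1\le m\le L$, put
\[
S_b(\mathbf c)=\sum_\omega c_\omega p_\omega a_\omega a_\omega^\top,\qquad
\Lambda_m(\mathbf c)=\frac1m\max_{W\in\St(d,m)}
\tr\bigl((W^\top\Sigma_wW)^{-1}W^\top S_b(\mathbf c)W\bigr).
\]
So $\Lambda_m(\mathbf c)$ is the optimal ratio trace per dimension, that is, the
mean of the $m$ largest eigenvalues of $\Sigma_w^{-1}S_b(\mathbf c)$.

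\begin{definition}[Spectral dimension]\label{def:D}
$D_m$ is the smallest real $r>0$ such that
\begin{equation}\label{eq:D}
\int_0^\infty\Bigl(e^{2h(\{\omega:\,c_\omega>t\})/r}-1\Bigr)\,dt
\ \le\ \Lambda_m(\mathbf c)\qquad\text{for all }\mathbf c\ge0 .
\end{equation}
\end{definition}

Clearly $D_1\le\dots\le D_L$. In whitened coordinates, let
\[
\F_m=\{M:\ 0\preceq M\preceq I/m,\ \tr M\le1\},\qquad
q_M(T)=\sum_{\omega\in T}p_\omega\,a_\omega^\top Ma_\omega .
\]
By Ky Fan's principle, $\Lambda_m(\mathbf c)=\max_{M\in\F_m}\tr(MS_b(\mathbf c))$.

\subsection{Information Bounds and Gaussian Projections}

The first lemma underlies our lower bounds and the second our constructions.

\begin{lemma}[Information in a projection]\label{lem:cut}
Let $W\in\St(L,r)$ and $M=WW^\top/r\in\F_r$. For every $T\subseteq\Omega$,
\[
I(z_T;W^\top x\mid z_{T^c})\le\tfrac r2\log\bigl(1+q_M(T)\bigr).
\]
\end{lemma}

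\begin{proof}
Let $X_T=\sum_{\omega\in T}z_\omega a_\omega$. Blocks are independent and the
patterns of one block exclude each other, so
$\mathrm{Cov}(X_T)\preceq\sum_{\omega\in T}p_\omega a_\omega a_\omega^\top$. Hence
$W^\top(X_T+\zeta)$ has total variance at most $r(1+q_M(T))$. The information
equals the differential entropy of this vector given $z_{T^c}$, minus that of
$\N(0,I_r)$. Drop the conditioning, and use that an isotropic Gaussian maximizes
entropy at given total variance.
\end{proof}

\begin{lemma}[Gaussian projections]\label{lem:sketch}
Let $\Phi\in\R^{L\times n}$ have independent columns $\N(0,M_i)$ with
$\tr M_i\le1-\eta$ and $\|M_i\|\le b$. Then $\Phi^\top\Phi\preceq I$ with
probability at least $1-2\cdot9^ne^{-c\eta^2/b}$. On this event, a classifier
given $\Phi$ and $\Phi^\top x$ can produce
\begin{equation}\label{eq:ideal}
Y=\Phi^\top Ay+\xi,\qquad \xi\sim\N(0,I_n)\text{ independent of }(\Phi,y).
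\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $u$, the variable $\|\Phi u\|^2$ is a weighted sum of
independent $\chi_1^2$ variables, with weights at most $b$ and of sum at most
$1-\eta$. By Bernstein's inequality it is within $\eta/2$ of its mean, except
with probability $2e^{-c\eta^2/b}$. A $1/4$-net of size $9^n$ then gives
$\|\Phi^\top\Phi-\E\Phi^\top\Phi\|\le\eta$ \citep[Chapter~4]{vershynin2018}. To
obtain $Y$, add independent $\N(0,I-\Phi^\top\Phi)$ noise to $\Phi^\top x$.
\end{proof}

We always have $\eta$ fixed and $nb\to0$, so the event has probability
$1-o(1)$. We analyze classifiers under~\eqref{eq:ideal} and let them predict no
label when the event fails.

We also use the following fact. Let $g\sim\N(0,I_n)$ and
$U'\sim\N(0,\sigma^2I_n)$ be independent, and let $U=\sqrt E\,g+U'$. Regressing
$g$ on $U$ gives, with independent terms,
\begin{equation}\label{eq:stat}
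\frac{g^\top U}{\|U\|}\ \overset{d}{=}\ \varrho\,\chi_n+\sqrt{1-\varrho^2}\;\N(0,1),
\qquad \varrho^2=\frac{E}{E+\sigma^2}.
\end{equation}

\section{Spectral Characterization of the Discriminant Dimension}
\label{sec:dimension}

\subsection{Duality}

Condition~\eqref{eq:D} says that a single matrix supplies enough signal to every
set of patterns at once.

\begin{lemma}[Primal form of $D_m$]\label{lem:dual}
We have $r\ge D_m$ if and only if some $M\in\F_m$ satisfies
\begin{equation}\label{eq:primal}
h(T)\le\tfrac r2\log\bigl(1+q_M(T)\bigr)\qquad\text{for all }T\subseteq\Omega .
\end{equation}
\end{lemma}

\begin{proof}
Put $f(T)=e^{2h(T)/r}-1$, so that~\eqref{eq:primal} reads $f\le q_M$. If it
holds, then
\[
\int_0^\infty f(\{\mathbf c>t\})\,dt\le\int_0^\infty q_M(\{\mathbf c>t\})\,dt
=\tr(MS_b(\mathbf c))\le\Lambda_m(\mathbf c).
\]
Suppose that it fails for every $M\in\F_m$. By the minimax theorem there is a
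random set $T$ with $\E f(T)>\max_M\E q_M(T)=\Lambda_m(\mathbf c)$, where
$c_\omega=P(\omega\in T)$. We now use the greedy argument of
\citet{edmonds1970}. List the patterns by decreasing $c_\omega$, and let
$\bar q_\omega$ be the increment of $f$ when $\omega$ is added to its
predecessors. Convexity of the exponential gives $f\le\bar q$ on all sets, with
equality on initial segments. Hence
$\E f(T)\le\sum_\omega c_\omega\bar q_\omega=\int_0^\infty f(\{\mathbf c>t\})\,dt$,
and~\eqref{eq:D} fails.
\end{proof}

\begin{remark}[Computing $D_m$]\label{rem:compute}
Sort the patterns by increasing $q_M(\{\omega\})/h_\omega$. All points
$(h(T),q_M(T))$ lie on or above the polygon traced by the initial segments. Since
$f$ is convex in $h$, it suffices to check~\eqref{eq:primal} at the corners of
this polygon. For fixed $r$, finding $M$ is thus a semidefinite feasibility
problem whose separation oracle is a sort.
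\end{remark}

\subsection{Dimension Theorem}

Fix $\kappa\ge1$. We use the following assumptions.
\begin{enumerate}
\item[(A1)] Blocks have at most $\kappa$ labels, and
  $\kappa^{-1}k/L\le p_\omega\le\kappa k/L$ for every pattern.
\item[(A2)] The eigenvalues of $A^\top\Sigma_w^{-1}A$ lie in $[s,\kappa s]$.
\item[(A3)] Each of $k$, $L/k$ and $s/\log(L/k)$ is at least $K$.
\end{enumerate}
Here $s$ is the signal-to-noise ratio of a single label. Order $\log(L/k)$ is the
level needed to detect a label from the unprojected data.

\begin{theorem}[Discriminant dimension]\label{thm:dimension}
There is $C=C(\kappa)$ with the following property. For all
$\eps,\delta\in(0,1)$ there is $K$ such that every model satisfying (A1)--(A3)
has
\begin{equation}\label{eq:main}
(1-C\sqrt\eps)\,D_{r_\eps}\ \le\ r_\eps\ \le\
\bigl\lceil(1+\eps)\,D_{\lceil\delta L\rceil}\bigr\rceil .
\end{equation}
Moreover, all $D_m$ are of order $k\log(L/k)/\log(1+sk/L)$, which is $o(L)$ as
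$K\to\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:dimension}. Almost all columns of the
projection are drawn from $\N(0,M)$, with $M$ from Lemma~\ref{lem:dual}. This $M$
gains signal by merging similar labels, so these columns may be unable to tell
such labels apart. We add a small second group of columns, built from the dual
basis of $A$, which acts as a coarse screen. The screen may keep far more false
labels than true ones. However, the false labels it keeps form a sparse random
set, and are therefore nearly orthogonal to the true ones in the geometry of
$M$.

\subsection{Consequences}

The two sides of~\eqref{eq:main} differ only in how many leading eigenvalues are
averaged. Consider a sequence of models with $K\to\infty$ and $D_1\to\infty$. If
\begin{equation}\label{eq:stable}
\lim_{\delta\downarrow0}\ \limsup_{L\to\infty}\ D_{\lceil\delta L\rceil}/D_1=1,
\end{equation}
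then $r_\eps\sim D_1$. By this we mean that the upper and lower limits of
$r_\eps/D_1$ as $L\to\infty$ both tend to $1$ as $\eps\downarrow0$.

\begin{corollary}[Closed forms]\label{cor:closed}
Let $k$, $L/k$ and $s/\log(L/k)$ tend to infinity, with $sk/L$ bounded. In (i)
and (ii), the labels are independent with common frequency $\pi$.
\begin{enumerate}
\item[(i)] If $A^\top\Sigma_w^{-1}A$ is circulant with eigenvalues
  $s\varphi(j/L)$, where $\varphi$ is continuous and positive on $[0,1]$, then
  $r_\eps\sim2H/\log(1+\pi s\max\varphi)$.
\item[(ii)] If the $\alpha_\ell$ are i.i.d.\ $\N(0,s\Sigma_w/d)$ and
  $L/d\to\gamma<1$, then
  $r_\eps\sim2H/\log\bigl(1+\pi s(1+\sqrt\gamma)^2\bigr)$ in probability.
\item[(iii)] If $A^\top\Sigma_w^{-1}A=sI$ and the blocks are pairs whose three
  patterns each have probability $p$, then
  \[
  r_\eps\sim\max\Bigl\{\frac{4H/3}{\log(1+ps)},\ \frac{2H}{\log(1+3ps)}\Bigr\}.
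  \]
\end{enumerate}
\end{corollary}

\begin{proof}
\textit{(i), (ii)} In (ii), the spectrum of $A^\top A/s$ tends to the
Marchenko--Pastur law and its extremes tend to $(1\pm\sqrt\gamma)^2$
\citep{bai2010}. So in both cases (A2) holds after rescaling $s$ by a constant,
and $\Lambda_{\lceil\delta L\rceil}(\one)/\Lambda_1(\one)\to1$ as $L\to\infty$
and then $\delta\downarrow0$. Taking $T=\Omega$ in~\eqref{eq:primal} gives
$D_1\ge2H/\log(1+\Lambda_1(\one))$.

Let $m=\lceil\delta L\rceil$, and choose a maximizer $M\in\F_m$ of
$\tr(MS_b(\one))$ that is a function of $AA^\top$. Then $A^\top MA$ is a function
of $A^\top A$. In (i) it is circulant, so its diagonal is constant. In (ii) its
law is invariant under orthogonal conjugation, and its norm is $O(1/\delta)$
times its mean diagonal entry. By concentration on the sphere, its diagonal is
constant up to a uniform factor $1+o(1)$. Hence
$q_M(T)=(1+o(1))\Lambda_m(\one)|T|/L$, and concavity of the logarithm gives
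$D_m\le(1+o(1))\,2H/\log(1+\Lambda_m(\one))$.

\textit{(iii)} Let $T_1$ be the set of one-label patterns. Every $M\in\F_1$ has
$q_M(T_1)\le ps$ and $q_M(\Omega)\le3ps$. Both are attained when $M\in\F_{L/2}$
is $2/L$ times the projector onto the span of the sums of paired effects. For
this $M$, the nonzero corners in Remark~\ref{rem:compute} are $T_1$ and $\Omega$.
So $D_m$ equals the stated maximum for all $m\le L/2$.
\end{proof}

If the number of labels grows first, condition~\eqref{eq:stable} is not needed.
Take any sequence of models satisfying (A1) and (A2) with $k/L$ and $s$ constant.
For $\theta\in(0,1)$, replace $p$ by $\theta p$ and $A$ by $\theta^{-1/2}A$. This
makes the labels rare and leaves every $S_b(\mathbf c)$ unchanged. Let $\bar D_m$
be defined by~\eqref{eq:D} with the original $p$ in place of $h$, and let
$\bar D=\lim_{\delta\downarrow0}\limsup_{L}\bar D_{\lceil\delta L\rceil}/L$,
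which exists by monotonicity.

\begin{corollary}[Exactness for all well-conditioned effects]\label{cor:iterated}
As $\theta\downarrow0$ and then $\eps\downarrow0$,
\[
\limsup_{L\to\infty}\ r_\eps/L=(\bar D+o(1))\,\theta\log(1/\theta).
\]
\end{corollary}

\begin{proof}
The quantity $D_m$ is increasing and homogeneous of degree one in $h$. So
$D_m=(1+o(1))\theta\log(1/\theta)\bar D_m$ as $\theta\downarrow0$, uniformly in
$m$ and $L$. The upper bound follows from~\eqref{eq:main}, since $\delta$ is
arbitrary. For fixed small $\eps$ and $\theta$, and large $L$, the theorem gives
$r_\eps\ge D_1/2\ge\delta_\theta L$ with $\delta_\theta>0$. Hence
$\limsup_L\bar D_{r_\eps}/L\ge\bar D$, and the lower bound follows
from~\eqref{eq:main}.
\end{proof}

\section{The Optimal Loss at Every Dimension}
\label{sec:curve}

\subsection{Trade-off Theorem}

We now let frequencies and strengths vary over many orders of magnitude. In this
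subsection the labels are independent and
$A^\top\Sigma_w^{-1}A=\diag(s_1,\dots,s_L)$. Put
\[
\iota_\ell=\log(1/\pi_\ell),\qquad h_\ell=\pi_\ell\iota_\ell,\qquad
v_\ell=\pi_\ell s_\ell .
\]
The $v_\ell$ are the nonzero eigenvalues of $\Sigma_w^{-1}S_b(\one)$. Since
$\Lambda_1(\mathbf c)=\max_\ell c_\ell v_\ell$, the extremal weights
in~\eqref{eq:D} for $m=1$ are $c_\ell=1/v_\ell$. This suggests the convex set
\begin{equation}\label{eq:U}
\U_r=\Bigl\{u\in[0,1]^L:\ \int_0^\infty\Bigl[\exp\Bigl(\frac2r
\sum_{\ell:\,1/v_\ell>t}u_\ell h_\ell\Bigr)-1\Bigr]dt\le1\Bigr\},
\end{equation}
in which $u_\ell$ will be the recall of label $\ell$. For a probability vector
$w$ and $1\le r\le L$, define
\[
\Risk_w(r)=\inf_{W\in\St(d,r)}\sum_\ell w_\ell\,\err_\ell(W),\qquad
\Risk_w^\star(r)=\min_{u\in\U_r}\sum_\ell w_\ell(1-u_\ell).
\]
The choice $w_\ell=\pi_\ell/k$ gives~\eqref{eq:central}, and $w_\ell=1/L$ gives
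the macro-averaged loss.

\begin{theorem}[Optimal trade-off]\label{thm:curve}
For independent labels with orthogonal effects:
\begin{enumerate}
\item[(i)] $\Risk_w(r)\ge\Risk_w^\star(r)-1/\iota_{\min}$ for all $r$ and $w$.
\item[(ii)] Along any sequence of models and dimensions with
\begin{equation}\label{eq:B}
\min_\ell\frac{s_\ell}{\iota_\ell}\to\infty,\qquad
\log\Bigl(2+\frac{k\,\iota_{\max}}r\Bigr)
=o\Bigl(\min\Bigl\{\iota_{\min},\frac r{\iota_{\max}}\Bigr\}\Bigr),
\end{equation}
we have $\Risk_w(r)=\Risk^\star_w(r)+o(1)$ uniformly in $w$. For every
$u\in\U_r$ there are a random $r$-dimensional projection and a classifier, both
computable in polynomial time, that err on each label $\ell$ with probability at
most $(1-u_\ell+o(1))\pi_\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Order the labels so that $v_1\le\dots\le v_L$, and put $1/v_{L+1}=0$ and
$N_\ell=\exp\bigl(\frac2r\sum_{j\le\ell}u_jh_j\bigr)$. The integral
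in~\eqref{eq:U} equals
\begin{equation}\label{eq:budget}
\sum_\ell\Bigl(\frac1{v_\ell}-\frac1{v_{\ell+1}}\Bigr)(N_\ell-1)
=\sum_\ell\frac{N_\ell-N_{\ell-1}}{v_\ell}.
\end{equation}
Rotate so that $A=\diag(\sqrt{s_\ell})$. Given $W$, let $M=WW^\top/r$ and
$u_\ell=(1-\err_\ell(W)-1/\iota_\ell)_+$. The binary entropy of $t$ is at most
$t\log(e/t)$, and $t\log(e/t)\le1$ on $[0,1]$. Fano's inequality therefore bounds
the entropy of $y_\ell$ given $W^\top x$ by $\err_\ell(W)h_\ell+\pi_\ell$, so
$I(y_\ell;W^\top x)\ge u_\ell h_\ell$. By independence and Lemma~\ref{lem:cut},
\[
\sum_{j\le\ell}u_jh_j\le I(y_1,\dots,y_\ell;W^\top x\mid y_{\ell+1},\dots,y_L)
\le\frac r2\log\Bigl(1+\sum_{j\le\ell}v_jM_{jj}\Bigr).
\]
Thus $N_\ell-1\le\sum_{j\le\ell}v_jM_{jj}$, and the left side
of~\eqref{eq:budget} is at most $\tr M=1$. Hence $u\in\U_r$, which proves (i).
\end{proof}

Part (ii) is proved in Appendix~\ref{app:curve}. The classifier is a chain in the
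sense of \citet{read2011}. It visits the labels by decreasing Fisher eigenvalue,
makes one correlation test per label, and subtracts each label that it finds.

\subsection{Zipf Frequencies}
\label{sec:zipf}

For a Zipf tail the program has a closed form, and the effects need not be
orthogonal. The offset $\ell_0$ below only ensures that the most frequent label
is rare.

\begin{corollary}[Circular law for Zipf labels]\label{cor:zipf}
Let the labels be independent with $\pi_\ell=(\log L)/(\ell+\ell_0)$, where
$\ell_0=e^{\sqrt{\log L}}$, so that $k=(1+o(1))\log^2L$. Suppose that all
eigenvalues of $A^\top\Sigma_w^{-1}A$ are $L^{\beta+o(1)}$, with $\beta>0$. If
$r/(2k)\to\rho\in(0,\infty)$, then
\[
\Risk(r)\longrightarrow\Bigl(1-\sqrt{\beta^2-(\beta-\rho)_+^2}\,\Bigr)_+ .
\]
For $\beta\ge1$ the limit is zero exactly when $\rho\ge\beta-\sqrt{\beta^2-1}$.
\end{corollary}

\begin{proof}
The optimal loss is monotone in $A^\top A$. Indeed, if
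$\tilde A^\top\tilde A\preceq A^\top A$, then $Q=\tilde AA^{-1}$ is a contraction.
Adding $\N(0,I-QQ^\top)$ noise to $Qx$ produces a sample $\tilde x$ of the model
with effects $\tilde A$, so $W^\top\tilde x$ can be simulated from
$(Q^\top W)^\top x$. We may therefore assume $A^\top A=sI$ with
$s=L^{\beta+o(1)}$. Condition~\eqref{eq:B} holds, so it remains to maximize
$\sum_\ell\pi_\ell u_\ell/k$ over $\U_r$.

Put $\xi_\ell=\log(\ell+\ell_0)/\log L$. Uniformly in $\ell$, we have
$1/v_\ell=L^{\xi_\ell-\beta+o(1)}$ and $\iota_\ell=(\xi_\ell+o(1))\log L$. The
measure with mass $\pi_\ell/k$ at $\xi_\ell$ tends to the uniform law on $[0,1]$.
For $0<b\le1$ define
\[
G(b)=\sup_{0<\xi<b}\Bigl(\xi-\beta+\frac{b^2-\xi^2}{2\rho}\Bigr).
\]
If $u_\ell=1$ for $\xi_\ell\le b$ and $u_\ell=0$ otherwise, splitting the
integral in~\eqref{eq:U} into dyadic ranges bounds it by $L^{G(b)+o(1)}$. So this
$u$ is eventually feasible when $G(b)<0$.

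Conversely, let $\sum_\ell\pi_\ell u_\ell/k\to b>0$ along a subsequence, and fix
$\xi\in(0,b)$. At least $b-\xi-o(1)$ of this mass lies above $\xi$. Since
$u\le1$, the first moment of that part is at least $(b^2-\xi^2)/2-o(1)$. The
range $t\le L^{\xi-\beta}$ alone then contributes at least
$L^{\xi-\beta+(b^2-\xi^2)/(2\rho)-o(1)}$ to the integral. So feasibility forces
$G(b)\le0$.

The supremum is approached at $\xi=\min(\rho,b)$. Hence $G(b)$ has the sign of
$b-\sqrt{\beta^2-(\beta-\rho)_+^2}$, which proves the claim.
\end{proof}

\subsection{Comparison with the Fisher Objectives}
\label{sec:fisher}

The population scatter matrices of \citet{keith2026} are $A\,\diag(\pi)A^\top$
and $k\Sigma_w$. The four objectives built from them are the trace ratio, ratio
trace, determinant ratio and trace difference.

\begin{proposition}[Fisher projections keep $r$ labels]\label{prop:fisher}
Let $\Sigma_w=\sigma^2I$. Let the labels be independent with $\pi_\ell\le1/2$,
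the effects orthogonal, and the $v_\ell$ distinct. For $r\le L$, every maximizer
on $\St(d,r)$ of any of the four objectives has $\err_\ell=1$ for at least $L-r$
labels. Its normalized Hamming loss is at least $1-r\pi_{\max}/k$.
\end{proposition}

\begin{proof}
On $\St(d,r)$ the projected within-class scatter is constant. By Poincar\'e
separation, the trace and the determinant of the projected between-class scatter
are maximal exactly on its top-$r$ eigenspace. This space is spanned by $r$ of
the effects, so the projection is independent of the other labels.
\end{proof}

Take $\beta=1$ in Corollary~\ref{cor:zipf}, with orthogonal effects of equal
length, and $r=\lceil2k\rceil$. The optimal loss tends to $0$, and the loss of
every Fisher maximizer tends to $1$.

\section{Discussion}
\label{sec:discussion}

\subsection{Connections to Existing Methods}

\paragraph{Weighted multilabel LDA \citep{xu2018}.}
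At $r=D_m$, compactness gives a nonzero $\mathbf c^\star$ with equality
in~\eqref{eq:D}. The proof of Lemma~\ref{lem:dual} then shows that every feasible
$M$ maximizes $\tr(MS_b(\mathbf c^\star))$ over $\F_m$. The classification problem
thus selects its own label weights. Almost all columns of our projection are
random combinations of leading eigenvectors of $S_b(\mathbf c^\star)$. Using only
the first $r$ eigenvectors can fail, as in Proposition~\ref{prop:fisher}.

\paragraph{Compressed label embeddings \citep{hsu2009}.}
Under (A1)--(A3), the familiar order $k\log(L/k)$ is correct when the Fisher
eigenvalues are of order one. When they are small, noise raises it to
$L\log(L/k)/s$. Corollary~\ref{cor:zipf} shows that a long tail is not by itself
an obstacle: for $\beta=1$ the critical dimension is $2k$, although the label
entropy is about $\frac12k\log L$.

\subsection{Limitations and Open Questions}

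The results are asymptotic and assume Gaussian noise, known parameters and
linearly independent effects. We report no experiments. The classifier in
Theorem~\ref{thm:dimension} uses exhaustive search, and we do not know whether its
constant can be reached in polynomial time for general $A$. In a joint limit,
outlying eigenvalues can separate the two sides of~\eqref{eq:main} by a factor
depending on $\kappa$. The full trade-off for general correlated effects, and
label dependence beyond bounded blocks, remain open.

\section{Conclusion}
\label{sec:conclusion}

With many rare labels, the number of discriminant directions needed is set by
label entropy and by the top of the reweighted Fisher spectrum, and it is far
below the rank of the between-class scatter. The optimal values of the Fisher
criteria determine this number. Attaining it requires a projection that
superposes many labels on each direction.

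\appendix

\section{Proof of Theorem~\ref{thm:dimension} (Discriminant Dimension)}
\label{app:dimension}

Fix $\eps$ and $\delta$. It suffices to show that~\eqref{eq:main} eventually holds
along every sequence of models with $K\to\infty$. Put
\[
\iota=\log(L/k),\qquad v=sk/L,\qquad k'=p(\Omega)\in[k/\kappa,k].
\]
By (A1) and (A2), with constants depending only on $\kappa$,
\begin{equation}\label{eq:scales}
\begin{gathered}
s\le\|a_\omega\|^2\le Cs,\qquad \sum_\omega a_\omega a_\omega^\top\preceq CsI,
\qquad cL\le|\Omega|\le CL,\\
h_\omega=p_\omega(\iota+O(1)),\qquad H=(1+o(1))k'\iota .
\end{gathered}
\end{equation}
Every $M\in\F_1$ has $q_M(\Omega)\le Cv$, and $M=I/L$ has
$q_M(T)\ge cv\,h(T)/H$. By Lemma~\ref{lem:dual} and concavity of the logarithm,
\begin{equation}\label{eq:Dorder}
\frac{2H}{\log(1+Cv)}\le D_1\le D_L\le\frac{2H}{\log(1+cv)}
\le C\Bigl(k\iota+\frac{L\iota}s\Bigr)=o(L).
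\end{equation}
This proves the last sentence of the theorem. We also note that, for
$1\le j\le4k$,
\begin{equation}\label{eq:count}
\#\{T\subseteq\Omega:|T|\le j\}\le(e|\Omega|/j)^j\le e^{j\iota+Ck}.
\end{equation}

\subsection{Upper Bound}

Write $D=D_{\lceil\delta L\rceil}$. We construct a random $\Phi$ with at most
$\lceil(1+\eps)D\rceil$ columns, and a classifier that outputs at most $2k$
patterns and has $d_H(\hat y,y)\le\eps k/2$ with probability $1-o(1)$. Since
$d_H(\hat y,y)\le\kappa(|S|+2k)$ has second moment $O(k^2)$, the expected loss is
then eventually at most $\eps k$, and some realization of $\Phi$ attains this.

Passing to a subsequence, we may assume that $v\to\infty$ or that $v$ is bounded.
A label vector is identified with its set of patterns.

\paragraph{Step 1: The case $v\to\infty$.}
Apply Lemma~\ref{lem:sketch} with $n=\lceil(1+\eps)D\rceil$ and all
$M_i=I/(2L)$. The candidates are the label vectors with at most $(1+\eps/4)k'$
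patterns. Output the candidate $y'$ that minimizes $\|Y-\Phi^\top Ay'\|$. The true
$y$ is a candidate with probability $1-o(1)$. By~\eqref{eq:count} there are at
most $e^{(1+\eps/4+o(1))H}$ candidates. A fixed $y'$ with $d_H(y,y')>\eps k/2$
fits at least as well as $y$ with probability at most
\[
\E\,e^{-\|\Phi^\top A(y-y')\|^2/8}
=\Bigl(1+\frac{\|A(y-y')\|^2}{8L}\Bigr)^{-n/2}
\le\Bigl(1+\frac{\eps v}{16}\Bigr)^{-n/2}\le e^{-(1+\eps-o(1))H},
\]
where the last step uses~\eqref{eq:Dorder}. A union bound finishes this case.

From now on $v$ is bounded, so $D$ is of order $H/v$ and tends to infinity. In
Steps 2--6, constants may also depend on $\eps$, $\delta$ and the bound on $v$.
They do not depend on a small constant $\gamma>0$, which is chosen last.

\paragraph{Step 2: The projection.}
Let $\eta=\eps/6$, and let $M\in\F_{\lceil\delta L\rceil}$
satisfy~\eqref{eq:primal} with $r=D$. Take $\Phi=[\Phi_0,\Phi_1]$. Here $\Phi_0$
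has $n_0=\lceil\eta D\rceil$ columns with covariance $M_0$, and $\Phi_1$ has
$n=\lceil(1+4\eta)D\rceil$ columns with covariance $M_1$, where
\[
M_0=\frac s{2L}(AA^\top)^{-1}\preceq\frac I{2L},\qquad M_1=(1-\eta)M .
\]
Eventually $n_0+n\le(1+\eps)D=o(L)$, so Lemma~\ref{lem:sketch} applies. It gives
observations $Y_i=\Phi_i^\top Ay+\xi_i$ for $i=0,1$. We have $nv\le CH$, and by
concavity
\begin{equation}\label{eq:slack}
\tfrac n2\log\bigl(1+q_{M_1}(T)\bigr)\ge(1+2\eta)h(T)
\qquad\text{for all }T\subseteq\Omega .
\end{equation}
Define the matrix $R$ by
$R_{\omega\omega'}=(k/v)\,a_\omega^\top M_1a_{\omega'}$. By~\eqref{eq:scales} and
$\|M_1\|\le1/(\delta L)$, we have $\|R\|\le C$.

\paragraph{Step 3: The screen and the classifier.}
By Chebyshev's inequality, $\bigl||S|-k'\bigr|\le\gamma k$ with probability
$1-o(1)$, and then $|S|\le2k$. Condition on such a $y$. Since
$A^\top M_0A=sI/(2L)$,
\[
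Y_0=\sqrt{v/(2k)}\ \sum_\ell y_\ell g_\ell+\xi_0
\]
with known i.i.d.\ vectors $g_\ell\sim\N(0,I_{n_0})$. Flag label $\ell$ if
$g_\ell^\top Y_0/\|Y_0\|>\iota^{1/4}$. For the inactive labels these statistics
are i.i.d.\ standard normal. For an active label, \eqref{eq:stat} applies with
$\varrho^2n_0\ge c\iota$. So each flag is wrong with probability at most some
$\theta=o(1)$.

Let $Z$ consist of the patterns that equal the set of flagged labels of their
block. Let $Z_0\subseteq Z$ consist of those in blocks with no active label. Any
$j$ given patterns all belong to $Z_0$ with probability at most $\theta^j$. By
Markov's inequality, with probability $1-o(1)$,
\begin{equation}\label{eq:screen}
|Z\setminus(Z_0\cup S)|\le|S\setminus Z|\le\gamma^2k .
\end{equation}
Call a label vector $S'$ a \emph{candidate} if $|S'|\le k'+\gamma k$ and
$|S'\setminus Z|\le\gamma^2k$. On the events above, $S$ is a candidate. The
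classifier outputs the candidate that minimizes
$\|Y_1-\Phi_1^\top\sum_{\omega\in S'}a_\omega\|$. For a candidate $S'$, write
\[
T=S\setminus S',\qquad T'=S'\setminus S,\qquad\text{so that}\quad
|T'|\le|T|+2\gamma k .
\]

\paragraph{Step 4: Near-orthogonality.}
We claim that, with probability $1-o(1)$, all candidates satisfy
\begin{equation}\label{eq:orth}
|\one_{T'}^\top R\one_T|\le C\gamma k,\qquad
\Bigl|\one_T^\top R\one_T-\sum_{\omega\in T}R_{\omega\omega}\Bigr|\le C\gamma k .
\end{equation}
For $T\subseteq S$, the vector $f=R\one_T$ has $\|f\|^2\le Ck$. So
$B_T=\{\omega:|f_\omega|>\gamma\}$ has at most $Ck/\gamma^2$ elements. With
$j=\lceil\gamma^2k\rceil$,
\[
P\bigl(|Z_0\cap B_T|\ge j\mid y\bigr)\le\binom{|B_T|}j\theta^j
\le(C\theta/\gamma^4)^j .
\]
Since $\theta\to0$, this tends to zero even after a union bound over the at most
$4^k$ sets $T$. Together with~\eqref{eq:screen} and the definition of a
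candidate, it gives $|T'\cap B_T|\le3\gamma^2k$. By Cauchy--Schwarz,
$\sum_{\omega\in T'}|f_\omega|\le\gamma|T'|+\sqrt{3\gamma^2k}\,\|f\|\le C\gamma k$.
This is the first bound.

For the second, color each block red or blue by a fair coin. Let $X$ be the
maximum of $|\one_{T_1}^\top R\one_{T_2}|$ over red $T_1\subseteq S$ and blue
$T_2\subseteq S$. For a fixed coloring, the red part of $S$ is independent of the
blue part, and contains $j$ given patterns with probability at most
$(\kappa k/L)^j$. Repeat the preceding argument with the red part in place of
$Z_0$. It shows that $P(X>C\gamma k,\ |S|\le2k)=o(1)$, uniformly in the coloring.
Also $X\le2k\|R\|$ whenever $|S|\le2k$. By Markov's inequality, the average of
$X$ over colorings is at most $2C\gamma k$ with probability $1-o(1)$. Distinct
elements of $S$ lie in distinct blocks. So the off-diagonal part of
$\one_T^\top R\one_T$ is four times the average of
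$\one_{T\cap\mathrm{red}}^\top R\one_{T\cap\mathrm{blue}}$, which proves the
second bound.

\paragraph{Step 5: Every subset of $S$ carries enough signal.}
Put $Q_T=(v/k)\one_T^\top R\one_T\le Cv$. We claim that, with probability
$1-o(1)$, all candidates satisfy
\begin{equation}\label{eq:realized}
\tfrac n2\log(1+Q_T)\ge(1+2\eta)\iota|T|-C\gamma H .
\end{equation}
Split $[0,\|R\|]$ into $\lceil1/\gamma\rceil$ equal intervals, and group the
patterns into classes $\Omega_i$ by the interval containing $R_{\omega\omega}$.
By Chebyshev's inequality, with probability $1-o(1)$ we have
$|S\cap\Omega_i|\le p(\Omega_i)+\gamma^2k$ for all $i$. For each $T\subseteq S$ we
can then choose $\bar T\subseteq\Omega$ such that $p(\bar T\cap\Omega_i)$ is within
$\gamma^2k+1$ of $|T\cap\Omega_i|$ for all $i$. By~\eqref{eq:orth}
and~\eqref{eq:scales},
\[
q_{M_1}(\bar T)=\frac vk\sum_{\omega\in\bar T}p_\omega R_{\omega\omega}
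\le Q_T+C\gamma v,\qquad h(\bar T)\ge\iota|T|-C\gamma H .
\]
Applying~\eqref{eq:slack} to $\bar T$ and using $nv\le CH$
proves~\eqref{eq:realized}.

\paragraph{Step 6: Excluding distant candidates.}
The events of Steps 3--5 depend only on $(y,\Phi_0,\xi_0)$. Condition on these
variables, which are independent of $(\Phi_1,\xi_1)$. For a candidate, put
\[
U=\Phi_1^\top\sum_{\omega\in T}a_\omega+\xi_1\sim\N\bigl(0,(1+Q_T)I_n\bigr),
\qquad V=\Phi_1^\top\sum_{\omega\in T'}a_\omega .
\]
The candidate can be chosen only if $\|U-V\|\le\|\xi_1\|$.

The variable $\Delta_T=\|\xi_1\|^2-\|U\|^2/(1+Q_T)$ is distributed as a sum of $n$
independent copies of $2\sqrt{Q_T/(1+Q_T)}\,GG'$, where $G$ and $G'$ are
independent standard normals. Hence, for $\gamma\le1/4$,
\[
\E e^{\gamma\Delta_T}=\Bigl(1-\frac{4\gamma^2Q_T}{1+Q_T}\Bigr)^{-n/2}
\le e^{C\gamma^2H},
\qquad P\bigl(\Delta_T>(C+1)\gamma H\bigr)\le e^{-\gamma^2H}.
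\]
Since $H/k\to\infty$, with probability $1-o(1)$ we have $\Delta_T\le C\gamma H$
for all $T\subseteq S$.

Write $V=bU+V_0$ with $V_0$ independent of $U$. The coefficient is
$b=(v/k)\one_{T'}^\top R\one_T/(1+Q_T)$, so $|b|\le C\gamma v\le1/2$
by~\eqref{eq:orth}, for small $\gamma$. Consider
\[
\mathcal L=(1+Q_T)^{n/2}
\exp\Bigl(\frac{\|U\|^2}{2(1+Q_T)}-\frac{\|U-V\|^2}2\Bigr).
\]
Integrating first over $U$ gives
\[
\E\mathcal L=\E\int_{\R^n}(2\pi)^{-n/2}e^{-\|(1-b)u-V_0\|^2/2}\,du
=(1-b)^{-n}\le e^{C\gamma H}.
\]
If $\|U-V\|\le\|\xi_1\|$ and $\Delta_T\le C\gamma H$, then~\eqref{eq:realized}
gives $\log\mathcal L\ge(1+2\eta)\iota|T|-C\gamma H$. By Markov's inequality, this
has probability at most $e^{-(1+2\eta)\iota|T|+C\gamma H}$.

There are at most $4^k$ sets $T$. By~\eqref{eq:count}, each has at most
$e^{\iota|T|+C\gamma H}$ partners $T'$. So a candidate with
$|T|\ge\eps k/(8\kappa)$ is chosen with probability at most
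\[
o(1)+\exp\Bigl(-\frac{\eta\eps}{4\kappa}\,k\iota+C\gamma H\Bigr),
\]
which tends to zero for small $\gamma$. Any other candidate has
$d_H\le\kappa(2|T|+2\gamma k)\le\eps k/2$, again for small $\gamma$. This proves
the upper bound.

\subsection{Lower Bound}

Here all constants depend only on $\kappa$. Let $r=r_\eps$, which is $o(L)$ by
the upper bound. Let $W\in\St(L,r)$ and $\hat y$ have expected Hamming loss at
most $\eps k$, and put $M=WW^\top/r$.

\paragraph{Step 1: Large sets of patterns.}
A block with no wrong label has no wrong pattern indicator, and any block has at
most two. So $\hat y$ estimates $z$ with at most $2\eps k$ errors on average. By
Fano's and Jensen's inequalities, the entropy of $z$ given $W^\top x$ is
eventually at most
\[
2\eps k\log\frac{e|\Omega|}{2\eps k}\le C_0\eps H .
\]
The indicators of any set $B$ of patterns from one block have joint entropy
$h(B)+\phi(p(B))$, where $\phi(t)=-(1-t)\log(1-t)$. This function increases on
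$[0,1/2]$, and $p(B)=o(1)$. Summing over blocks, the entropy of $z_T$ given
$z_{T^c}$ is at least $h(T)$. Lemma~\ref{lem:cut} now gives
\[
h(T)-C_0\eps H\le\tfrac r2\log(1+q_M(T))\qquad\text{for all }T .
\]
Put $\gamma=\sqrt{C_0\eps}$. We may assume $\gamma\le1/2$, since otherwise the
claimed bound is trivial for large $C$. With $r'=r/(1-\gamma)$,
\begin{equation}\label{eq:large}
h(T)\le\tfrac{r'}2\log(1+q_M(T))\qquad\text{whenever }h(T)\ge\gamma H .
\end{equation}

\paragraph{Step 2: Repairing the small sets.}
Sort the patterns by increasing $q_M(\{\omega\})/h_\omega$, and let $T_0$ be the
shortest initial segment with $h(T_0)\ge\gamma H$. Then $|T_0|\le C\gamma L$. Put
\[
M'=\frac{C_1}{sL}\sum_{\omega\in T_0}a_\omega a_\omega^\top .
\]
By~\eqref{eq:scales}, if $C_1$ is large enough, every $\omega\in T_0$ satisfies
\[
\frac{q_{M'}(\{\omega\})}{h_\omega}\ge\frac{C_1s}{2L\iota}
\ge\frac{q_M(\Omega)}H\ge\frac{q_M(T_0)}{h(T_0)} .
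\]
Patterns outside $T_0$ already reach the last ratio under $M$. Therefore
$q_{M+M'}(T)\ge q_M(T_0)\,h(T)/h(T_0)$ for all $T$. If $h(T)<\gamma H$, then
concavity and~\eqref{eq:large} for $T_0$ give
\[
\tfrac{r'}2\log\bigl(1+q_{M+M'}(T)\bigr)
\ge\frac{h(T)}{h(T_0)}\cdot\tfrac{r'}2\log\bigl(1+q_M(T_0)\bigr)\ge h(T).
\]
Together with~\eqref{eq:large}, this shows that $M+M'$
satisfies~\eqref{eq:primal} at $r'$.

\paragraph{Step 3: Normalization.}
By~\eqref{eq:scales}, $\tr M'\le C\gamma$, and eventually
$\|M'\|\le C/L\le C\gamma/r$. So $(M+M')/(1+C\gamma)\in\F_r$. By concavity, this
matrix satisfies~\eqref{eq:primal} at $(1+C\gamma)r'$. Lemma~\ref{lem:dual} gives
$D_r\le(1+C\gamma)r/(1-\gamma)$, which is the lower bound
in~\eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:curve}(ii) (Optimal Trade-off)}
\label{app:curve}

Fix $\eta\in(0,1/10)$ and $u\in\U_r$. Keep the ordering, the coordinates and the
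numbers $N_\ell$ from the proof of part (i), so that~\eqref{eq:budget} is at most
$1$. Constants depend only on $\eta$, and all estimates are uniform in $u$ and in
the label. The exponential growth of the powers and the normalized correlation
test follow \citet{joseph2014}. We control error propagation by splitting the
labels into small random groups.

\paragraph{Step 1: Groups.}
Put
\[
\tau=\min\{\iota_{\min},\,r/\iota_{\max}\},\qquad
J=\lfloor r/(\tau\iota_{\max})\rfloor\ge1,\qquad n=\lfloor r/J\rfloor .
\]
By~\eqref{eq:B}, $\tau\to\infty$. Also $n\ge\lfloor\tau\iota_{\max}\rfloor$, so
$nJ/r\to1$. Since $k/J\le2\tau k\iota_{\max}/r$, condition~\eqref{eq:B} gives
\begin{equation}\label{eq:small}
\log(1+k/J)=o(\tau).
\end{equation}
Independently for each label $\ell$, keep it with probability $(1-8\eta)u_\ell$,
and if it is kept assign it to one of $J$ groups uniformly at random. Labels that
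are not kept are always predicted absent. Each group receives $n$ columns, so at
most $r$ columns are used.

\paragraph{Step 2: Powers.}
Let $E_\ell=2(1+6\eta)\iota_\ell N_{\ell-1}/n$. We have $e^t-1\ge t$,
$(1-8\eta)(1+6\eta)<1-2\eta$ and $nJ/r\to1$. Hence, eventually,
\begin{equation}\label{eq:power}
\frac{(1-8\eta)u_\ell}J\,\pi_\ell E_\ell\le(1-2\eta)(N_\ell-N_{\ell-1}).
\end{equation}
The columns of a group are i.i.d.\ $\N(0,M)$, where $M$ is diagonal with entry
$E_\ell/s_\ell$ for members of the group and $0$ elsewhere. By~\eqref{eq:power}
and~\eqref{eq:budget}, $\E\,\tr M\le1-2\eta$. The bound on~\eqref{eq:budget} also
gives $N_{\ell-1}\le1+v_\ell$, so
\[
nE_\ell/s_\ell\le4(\iota_\ell/s_\ell+h_\ell)=o(1).
\]
By Chebyshev's inequality, $\tr M\le1-\eta$ with probability $1-o(1)$, also
conditionally on one given label being a member. Lemma~\ref{lem:sketch}, applied
to each group separately, lets us work with
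\[
Y=\sum_{\ell\text{ in the group}}y_\ell\sqrt{E_\ell}\,g_\ell+\xi ,
\]
where the $g_\ell$ and $\xi$ are independent $\N(0,I_n)$ vectors and the $g_\ell$
are known.

\paragraph{Step 3: The chain.}
Start from $U=Y$ and visit the members of the group by decreasing index. Declare
$\ell$ active if
\[
g_\ell^\top U/\|U\|>\sqrt{2(1+\eta)\iota_\ell},
\]
and in that case subtract $\sqrt{E_\ell}\,g_\ell$ from $U$. If $y_\ell=0$, then
$g_\ell$ is independent of the current $U$, whatever errors were made earlier. So
an inactive member is declared active with probability at most
$\pi_\ell^{1+\eta}\le\pi_\ell e^{-\eta\tau}$.

\paragraph{Step 4: Missed labels.}
Let $\ell$ be an active member, and consider the residual that would reach it if
all earlier decisions were correct. Given $y$ and the groups, this residual is
$\sqrt{E_\ell}\,g_\ell+U'$ with $U'\sim\N(0,\sigma^2I_n)$ independent of $g_\ell$.
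Here $\sigma^2$ is $1$ plus the sum of $E_j$ over active members $j<\ell$.

By~\eqref{eq:power}, $\E\sigma^2\le N_{\ell-1}$. The summands are independent, and
$E_j\le CN_{\ell-1}/\tau$ for $j\le\ell$. Bernstein's inequality gives
$\sigma^2+E_\ell\le(1+2\eta)N_{\ell-1}$, except with probability $e^{-c\tau}$.
This remains true if one further label is conditioned to be an active member.
Also $\chi_n^2\ge(1-\eta)n$, except with probability $e^{-c\tau}$. On these
events, in the notation of~\eqref{eq:stat},
\[
\varrho^2\chi_n^2\ge\frac{2(1+6\eta)(1-\eta)}{1+2\eta}\,\iota_\ell
\ge2(1+2\eta)\iota_\ell .
\]
By the Gaussian tail bound, the test on this residual misses $\ell$ with
probability at most $Ce^{-c\tau}$.

\paragraph{Step 5: Combining.}
Condition on a given label being an active member of a given group. The first
error of the chain is either a false alarm or a miss on a correct residual. Each
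other label $j$ is a member with probability at most $1/J$. By Steps 3 and 4, the
chain makes some error with probability at most $C(1+k/J)e^{-c\tau}$, which is
$o(1)$ by~\eqref{eq:small}.

If the event of Lemma~\ref{lem:sketch} fails for a group, its labels are predicted
absent. This adds no false alarms, and adds $o(1)$ to each conditional miss
probability. Therefore, for every label,
\[
P(\hat y_\ell\ne y_\ell)\le\pi_\ell\bigl(1-(1-8\eta)u_\ell+o(1)\bigr).
\]
Let $\eta\downarrow0$ sufficiently slowly. Taking $u$ optimal for $w$, some
realization of the projection has weighted loss at most $\Risk_w^\star(r)+o(1)$.
Part (i) gives the matching lower bound. \qed

\end{document}
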